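\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Full-rank spherical integrals with bounded gaps: the term of order $N$,
the sharp large-$N$ zero-free sector, and Gaussian fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multiplicative spherical integral and the Harish-Chandra--Itzykson--Zuber integral at full rank, for every $\beta>0$. We assume that consecutive entries of the real spectral parameter differ by at most $g\beta/2$, with $g\ge1$ fixed. We compute both integrals up to a bounded factor as $N\to\infty$. The answer is a power of the $\beta=2$ determinant times an explicit product over the zeros of a sequence of exponential polynomials. In the multiplicative case it holds for complex eigenvalues in any compact subset of the open sector of opening $\pi/g$, so the integral has no zero there for large $N$. For every $\beta$ and every $g>1$ this opening is optimal. For bounded real data, we also prove a central limit theorem, with explicit variance, for analytic linear statistics at macroscopic levels of the $\beta$-corners process tilted by the integrand.
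\end{abstract}

\section{Introduction}

\subsection{Spherical integrals and the corners process}

Let $\mathbf A$ be a uniformly rotated real, complex or quaternionic positive matrix with eigenvalues $a_1,\dots,a_N$, and let $\mathbf A_{(n)}$ be its $n\times n$ corner. The \emph{multiplicative spherical integral} is
\begin{equation}\label{defJ}
\mathcal J^{(\beta)}_a(z)=\E\prod_{n=1}^N(\det\mathbf A_{(n)})^{z_n-z_{n+1}},\qquad z_{N+1}=0 .
\end{equation}
Put $\theta=\beta/2$. The eigenvalues of $\mathbf A_{(N-1)}$ are the zeros of $\sum_i w_i/(\zeta-a_i)$, where $w$ has the Dirichlet law with parameters $(\theta,\dots,\theta)$. Iterating this rule defines the \emph{$\beta$-corners process}, and hence \eqref{defJ}, for all $\beta>0$ \cite{GM}.

Write $a_i=e^{x_i}$, $\theta\lambda_i=z_i+\theta(\frac{N+1}2-i)$ and $\mathcal J^{(\beta)}_a(z)=F^\theta_N(x)$. This is the Heckman--Opdam function with spectral parameter $\theta\lambda$. Let $s(x)=2\sinh(x/2)$, $V_s(x)=\prod_{i<j}s(x_i-x_j)$ and $|x|=\sum_ix_i$. The Dixon--Anderson formula \cite[Ch.~4]{For} gives $F_1^\theta(x)=e^{\theta\lambda_1x}$ and
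\begin{equation}\label{branch}
F^\theta_n(x)=\frac{\Gamma(n\theta)}{\Gamma(\theta)^n}\int F^\theta_{n-1}(x')\,e^{\theta\lambda_n(|x|-|x'|)}\,
\frac{V_s(x')\prod_{i,j}|s(x_i-x'_j)|^{\theta-1}}{V_s(x)^{2\theta-1}}\,dx',
\end{equation}
where $x_1>x_1'>x_2>\dots>x'_{n-1}>x_n$. With $s(x)=x$, the same recursion defines the $\beta$-version of the \emph{Harish-Chandra--Itzykson--Zuber} (HCIZ) integral with arguments $x$ and $\theta\lambda$. We treat the two choices of $s$ together. If $V$ denotes the usual Vandermonde product, then for $\beta=2$
\begin{equation}\label{det}
F^1_n(x)=\Big(\prod_{j<n}j!\Big)\frac{\det[e^{\lambda_kx_i}]_{i,k\le n}}{V(\lambda)V_s(x)} .
\end{equation}

\subsection{From rank one to full rank}

At rank one, the HCIZ integral is governed by the $R$-transform \cite{GuM}. Mergny and Potters \cite{MP} found that the $S$-transform plays this role for \eqref{defJ}, and Husson \cite{Hus} proved the finite-rank statement for $\beta=1,2$. Mergny and Potters end by asking for the asymptotics when both arguments have full rank.

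For real arguments, the term of order $N^2$ of the HCIZ free energy is given by Matytsin's variational problem \cite{Mat,GZ,MM}, and it is proportional to $\beta$ \cite{Zub}. Results at this order for Bessel functions and for Jack and Macdonald polynomials are in \cite{HM,GH}. Finer expansions for $\beta=2$ at small coupling are the subject of \cite{GN,Nov}. Gaussian fluctuations are known for the $\beta$-Jacobi corners process \cite{BG}, for complex matrix products \cite{GS}, and for models governed by dynamical loop equations \cite{GoH}. A tilted $\beta$-corners process is studied in \cite{PX}.

Our aim is to go past the leading order for all $\beta$, with no small parameter and with complex arguments. Throughout, $g\ge1$ is fixed and
\begin{equation}\tag{G}\label{G}
\lambda\in\mathbb R^N,\qquad |\lambda_i-\lambda_{i+1}|\le g\quad(1\le i<N).
\end{equation}
Thus the exponents of the proper minors in \eqref{defJ} stay bounded, while $z$ is typically of order $N$. We put $S_\delta=\{|\Im x|<\delta/2\}$ and $S=S_{\pi/g}$. In the variable $a=e^x$, the strip $S$ is a sector of opening $\pi/g$. Under \eqref{G} we prove three results.

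\begin{itemize}
\item For $N$ large and all $x_i$ in a compact subset of $S$,
\[
\ln F_N^\theta=\theta\ln F^1_N+\tfrac{1-\theta}2\,\cE_N+O(1),
\]
where $\cE_N=O(N)$ is the explicit, $\beta$-independent sum \eqref{defE} (Theorem \ref{main}). The $x_i$ may have atoms, gaps and outliers.
\item For $g>1$ and every $\beta$, this fails in any wider strip, because zeros appear (Theorem \ref{sharp}).
\item For bounded real $x$, analytic linear statistics at levels $n\ge\varepsilon N$ of the tilted corners process are asymptotically Gaussian, with an explicit variance proportional to $1/\beta$ (Theorem \ref{clt}).
\end{itemize}

For complex $x$, the integral \eqref{branch} oscillates. The main point of the proof is that, on a suitable contour, each of its steps is a \emph{positive} average up to an error $O(1/n)$. The contour comes from the case $\beta=2$, treated in Section \ref{s2}. Section \ref{s3} analyzes one step for general $\beta$, Section \ref{s4} proves the three results, and Section \ref{s5} applies them to Jack polynomials.

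\section{The determinantal case $\beta=2$}\label{s2}

\subsection{A rule of signs in a strip}

Call a list $\Lambda$ of $m$ real numbers \emph{admissible} if, after sorting, its gaps are at most $g$. Let $\mathcal P_\Lambda$ be the kernel of $\prod_{\lambda\in\Lambda}(\partial-\lambda)$, and let $F^1_\Lambda$ be \eqref{det} with exponents $\Lambda$. Fix $\delta<\pi/g$. Let $\D_r=\{|\zeta|<r\}$ and $\D=\D_1$, and let $\chi(\zeta)=\frac{2\delta}\pi\operatorname{artanh}\zeta$ be the conformal map from $\D$ to $S_\delta$. On $\D^2$ and $\D^m$ set
\[
\ell(\zeta,\zeta')=\ln\frac{s(\chi(\zeta)-\chi(\zeta'))}{\zeta-\zeta'},\qquad
U_\Lambda(y)=\ln F^1_\Lambda(\chi(y_1),\dots,\chi(y_m))+\sum_{i<j}\ell(y_i,y_j).
\]
All logarithms are taken real at real points. Part (i) below shows that $U_\Lambda$ is well defined. It combines the rule of signs with the argument principle, a classical method \cite{PS,Sch}.

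\begin{lemma}\label{desc}
Let $\Lambda$ be admissible.

(i) A nonzero $f\in\mathcal P_\Lambda$ has at most $m-1$ zeros in $S$, counted with multiplicity. Hence $F_\Lambda^1$ has no zero in $S^m$.

(ii) If $\min\Lambda\le\lambda_*\le\max\Lambda$, then on $\D^m$
\[
\Re\big[y_1\big(\partial_1U_\Lambda(y)-\lambda_*\chi'(y_1)\big)\big]\ge-\tfrac{m-1}2 .
\]
\end{lemma}

\begin{proof}
(i) It suffices to count zeros in $S_\delta$. Zeros persist under perturbation, so we may assume that $f=\sum_kc_ke^{\lambda_kx}$ with $\lambda_1>\dots>\lambda_m$, that all $c_k\neq0$, and that $f\ne0$ on $\partial S_\delta$. Put $g_k=\lambda_k-\lambda_{k+1}$ and $\phi_k=\arg(c_k/c_{k+1})$, and let $\|\cdot\|$ be the distance to $2\pi\mathbb Z$.

The total variation of $\arg f$ on the line $\Im x=\pm\delta/2$ is the integral over $\alpha\in[0,\pi]$ of the number of zeros of $\Im(e^{-\ii\alpha}f)$ on that line. By the rule of signs for exponential sums, this number is at most the number of sign changes of the sequence $\Im(e^{-\ii\alpha}c_ke^{\pm\ii\delta\lambda_k/2})$. So the total variation is at most $\sum_k\|\phi_k\pm\delta g_k/2\|$.

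Let $\Delta_\pm$ be the increments of $\arg f$ on the two lines, from left to right, and let $Z$ be the number of zeros. For $0\le2t\le\pi$ we have $\|\phi+t\|+\|\phi-t\|\le2\pi-2t$. The argument principle therefore gives
\[
2\pi Z=\Delta_--\Delta_++\delta\sum_kg_k\le2\pi(m-1).
\]
If $Z=m-1$, all these inequalities are equalities, so $\arg f$ is monotone on both lines:
\begin{equation}\label{mono}
\pm\Im(f'/f)\le0\quad\text{on }\Im x=\pm\delta/2 .
\end{equation}
By continuity, \eqref{mono} holds for every nonzero $f\in\mathcal P_\Lambda$ with $m-1$ zeros in $S_\delta$.

(ii) By continuity we may assume $\lambda_1>\dots>\lambda_m$. Put $c=\pi/(2\delta)$ and
\[
E(x)=\det[e^{\lambda_kx_i}]\Big/\prod_{i<j}\sinh c(x_i-x_j).
\]
By (i), $E$ is holomorphic and nonzero near $\overline{S_\delta}^{\,m}$. Let $\Im x_1=\pm\delta/2$. If all the other $x_j$ lie on $\partial S_\delta$, then $\coth c(x_1-x_j)$ is real, and \eqref{mono} gives $\pm\Im\partial_1\ln E\le0$.

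Removing $\lambda_1$ or $\lambda_m$ leaves an admissible list, so the corresponding minors are nonzero at distinct points. Hence $\partial_1\ln E$ has finite limits as $\Re x_j\to\pm\infty$, the other variables being fixed and distinct. The maximum principle, applied to one variable at a time, extends the inequality to all $x_2,\dots,x_m\in\overline{S_\delta}$.

Now fix distinct $x_2,\dots,x_m$. With $y_1=\tanh cx_1$, the bracket in (ii) plus $\frac{m-1}2$ equals
\[
B(x_1)=\frac{\sinh2cx_1}{2c}\,(\partial_1\ln E-\lambda_*)+\frac{m-1}2\cosh2cx_1 .
\]
We have just shown that $\Re B\ge0$ on $\partial S_\delta$. At the two ends of the strip,
\[
4cB=e^{2cx_1}(\lambda_1-\lambda_*+o(1))\qquad\text{and}\qquad 4cB=e^{-2cx_1}(\lambda_*-\lambda_m+o(1)).
\]
Thus $\Re B\ge-o(e^{2c|\Re x_1|})$, and $\Re B\ge0$ by the Phragm\'en--Lindel\"of principle.
\end{proof}

\subsection{A factorization on the disc}\label{fact}

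Let $n\ge2$ and $y\in\D^n$, and let $v$ be holomorphic on $\D$ with
\begin{equation}\label{H}
\Re\,\zeta v(\zeta)\ge-\tfrac12 .
\end{equation}
By the Schwarz lemma, $\Re\zeta v\ge-|\zeta|/(1+|\zeta|)$ and $|v|\le1/(1-|\zeta|)$. For $\gamma$ in the simplex $\{\gamma_i\ge0,\ \sum\gamma_i=1\}$, with center $\gamma^0$, put
\[
A_\gamma(\zeta)=\zeta\Big(\sum_i\frac{\gamma_i}{\zeta-y_i}+v(\zeta)\Big),\qquad A=A_{\gamma^0}.
\]
On the annulus $\max|y_i|<|\zeta|<1$ we have $\Re A_\gamma\ge(1-|\zeta|)/4$. For Laurent series on this annulus, $\av{\cdot}$ denotes the constant term, and $[\cdot]_{\ge0}$, $[\cdot]_{>0}$, $[\cdot]_{<0}$ denote the projections on the indicated powers. By the argument principle,
\begin{equation}\label{WH}
A_\gamma=\sigma Y,\qquad Y=\frac{\zeta\prod_{j=1}^{n-1}(\zeta-b_j)}{\prod_{i=1}^n(\zeta-y_i)},\qquad
\ln\sigma=[\ln A_\gamma]_{\ge0},\qquad\ln Y=[\ln A_\gamma]_{<0}.
\end{equation}
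Here $\sigma$ has no zero in $\D$, and $b=b(\gamma)$ satisfies $\max|b_j|\le\max|y_i|$. For $y\in\D_r^n$, the functions $\ln\sigma$ and $\ln Y$ are bounded on compact subsets of $\D$ and of $\{|\zeta|>r\}$ respectively, uniformly in $n,y,v,\gamma$. For $\varphi$ holomorphic on $\D$ we write
\begin{equation}\label{tau}
\tau(\varphi):=\sum_i\varphi(y_i)-\sum_j\varphi(b_j)=\varphi(0)+\av{\zeta\varphi'\ln Y}.
\end{equation}

\subsection{A deterministic array}

Put $\lambda_0=\lambda_1+1$. For $x\in S^N$, let $f_N\in\mathcal P_{(\lambda_0,\dots,\lambda_N)}$ be nonzero and vanish at $x_1,\dots,x_N$, with multiplicity. By Lemma \ref{desc} it is unique up to a factor. Define
\[
f_{n-1}=f_n'-\lambda_nf_n,\qquad P_n=f_{n-1}/f_n .
\]
Suppose that $f_n$ has $n$ zeros $\chi(y_i)$ in $S_\delta$. Then $f_n\circ\chi$ is proportional to $e^{U_{(\lambda_0,\dots,\lambda_n)}(\zeta,y)}\prod_i(\zeta-y_i)$, so
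\begin{equation}\label{defv}
P_n(\chi(\zeta))\chi'(\zeta)=\frac{nA(\zeta)}\zeta,\qquad\text{where}\quad
nv(\zeta)=\partial_\zeta U_{(\lambda_0,\dots,\lambda_n)}(\zeta,y)-\lambda_n\chi'(\zeta).
\end{equation}
By Lemma \ref{desc}(ii), this $v$ satisfies \eqref{H}. Hence $f_{n-1}\circ\chi$ has $n-1$ zeros, namely $T_ny:=b(\gamma^0)$. The map $T_n$ sends $\D_r^n$ to unordered tuples in $\D_r^{n-1}$ for every $r$, and composition with $T_n$ preserves symmetric holomorphic functions.

So each $f_n$ has exactly $n$ zeros in $S$. Call them $\xi^{(n)}_i$. For real $x$ they are real and interlace. We define
\begin{equation}\label{defE}
R_n(t)=\frac{P_n(t)}n\,\frac{\prod_is(t-\xi_i^{(n)})}{\prod_js(t-\xi_j^{(n-1)})},\qquad
\cE_N(x)=\sum_{n=2}^N\ln\frac{\prod_{i=1}^nR_n(\xi_i^{(n)})}{\prod_{j=1}^{n-1}R_n(\xi_j^{(n-1)})}.
\end{equation}
By \eqref{WH}, $\ln R_n(\chi(\zeta))=\ln\sigma(\zeta)-\ln\chi'(\zeta)+\tau(\ell(\zeta,\cdot))$ at $\gamma=\gamma^0$. In the variables $y$ we therefore have
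\begin{equation}\label{eta}
\cE_n=\eta_n+\cE_{n-1}\circ T_n,\qquad
\eta_n=\big[\tau(\ln\sigma)-\tau(\ln\chi')+(\tau\otimes\tau)(\ell)\big]_{\gamma=\gamma^0}.
\end{equation}
By \eqref{tau}, $\eta_n$ is bounded on $\D_r^n$ uniformly in $n$, so $\cE_n=O(n)$ there. Both functions vanish on the diagonal $y_1=\dots=y_n$.

\paragraph{Remark:} In the multiplicative case with $z=0$, the $e^{\xi_i^{(n)}}$ are the zeros of the derivatives of the characteristic polynomial. This is the $\beta=\infty$ corners process of \cite{GM}. The ratios of their products at consecutive levels give the finite $S$-transform of \cite{AFPU}.

\section{Extension to all $\beta>0$: one step of the recursion}\label{s3}

In Sections \ref{cov} and \ref{sad} we fix $r<1$ and $y\in\D_r^n$, and $v$ is any function satisfying \eqref{H}. Constants never depend on $n$, $y$ or $v$. We call the data \emph{real} if the $y_i$ are real and distinct and $v$ is real on $(-1,1)$.

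\subsection{A change of variables}\label{cov}

Let $\E_w$ and $\E_\gamma$ be Dirichlet$(\theta,\dots,\theta)$ expectations. Under $\E_w$, the letter $b$ denotes the zeros of $\sum w_i/(\zeta-y_i)$. Put
\[
\mathcal V(\zeta)=\int_0^\zeta v,\qquad W(\gamma)=-\av{A\ln(A_\gamma/A)},\qquad J(\gamma)=e^{\tau(\ln\sigma)},\qquad
\EE[\,\cdot\,]=\E_\gamma[e^{n\theta W}\,\cdot\,].
\]

\begin{lemma}\label{change}
For real data and any continuous symmetric $\Phi$,
\[
\E_w\big[\Phi(b)e^{-n\theta\tau(\mathcal V)}\big]=e^{-n\theta\av{A\ln A}}\,\EE\big[J\,\Phi(b(\gamma))\big].
\]
\end{lemma}

\begin{proof}
Taking residues in \eqref{WH} shows that $b(\gamma)$ has weights $w_i=\gamma_i/\sigma(y_i)$. The points $b(\gamma)$ interlace $y$, and they determine $\gamma$ through a Cauchy linear system. Differentiating the equations for $b_j$ gives
\[
\sum_i\frac{d\gamma_i}{b_j-y_i}=\sigma(b_j)\sum_i\frac{dw_i}{b_j-y_i}.
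\]
So $\gamma\mapsto w$ is an injective local diffeomorphism of the open simplex, with Jacobian $\prod_j\sigma(b_j)^{-1}$. It is proper because $\ln\sigma$ is bounded, hence it is onto. It remains to use the identity $\av{A\ln A_\gamma}=\frac1n\sum_i\ln\sigma(y_i)+\tau(\mathcal V)$.
\end{proof}

\subsection{Saddle-point estimates}\label{sad}

For $r<\rho<1$, let $\W_\rho$ be the Banach algebra of Laurent series with norm $\|q\|_\rho=\sum|q_k|\rho^k$. Let $\W_\rho^+$ and $\W^-_\rho$ be the subspaces of nonnegative and of negative powers. The series
\[
d=A_\gamma-A=\sum_i\Big(\gamma_i-\frac1n\Big)\frac{y_i}{\zeta-y_i}
\]
ranges over a bounded convex subset of $\W^-_\rho$ containing $0$.

A function of $\gamma$, with values in $\mathbb C$ or $\W_\rho$, is \emph{tame} if for some $\rho$ it has the form $G(d)$, where $G$ is holomorphic and bounded by $C$ on the $c$-neighborhood of that set. For scalar and $\W^+$-valued functions, $\rho$ may always be decreased, and we do so finitely many times without comment. The functions $\ln A_\gamma$, $\ln\sigma$, $\ln Y$ and $W$ are tame for every $\rho$. So is $J$, by \eqref{tau} with $\ln\sigma$ taken at a larger radius. Since $\av d=0$, the function $W$ vanishes to second order at $d=0$.

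\begin{lemma}\label{mom}
Let $I(\gamma)=-\frac1n\sum_i\ln(n\gamma_i)$. Then $\Re W\le I/2$, and for all $k\ge0$,
\[
\E_\gamma\big[e^{n\theta\Re W}(\sqrt n\|d\|_\rho)^k\big]\le C_k .
\]
\end{lemma}

\begin{proof}
Let $\epsilon=\gamma-\gamma^0$ and $\gamma^t=\gamma^0+t\epsilon$. Then
\[
\partial_tW(\gamma^t)=t\av{d^2/A_{\gamma^t}},\qquad\partial_tI(\gamma^t)=t\sum_i\epsilon_i^2/\gamma_i^t .
\]
On $|\zeta|=\rho$, the functions $k_i=\Re\frac{\zeta+y_i}{\zeta-y_i}$ are positive with mean $1$. We have $\Re d=\frac12\sum\epsilon_ik_i$ and $\Re A_{\gamma^t}\ge\frac12\sum\gamma_i^tk_i$. For complex numbers with $\Re a>0$ one has $\Re(d^2/a)\le(\Re d)^2/\Re a$. By Cauchy--Schwarz,
\[
\Re(d^2/A_{\gamma^t})\le\tfrac12\sum_i\epsilon_i^2k_i/\gamma_i^t .
\]
Averaging over the circle and integrating in $t$ gives $\Re W\le I/2$.

Next, a convex subset $\mathcal C$ of the simplex has probability at most $e^{-n\theta\inf_{\mathcal C}I}$. Indeed, if $\gamma^*$ minimizes $I$ on its closure, then $\sum\gamma_i/\gamma_i^*\le n$ on $\mathcal C$. Write $\gamma_i=\Gamma_i/\sum\Gamma_j$ with independent Gamma$(\theta)$ variables, and apply Markov's inequality to $\exp\sum_i\Gamma_i(1-\frac1{n\gamma_i^*})$.

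Write $d=\sum_{l\ge1}u_l(r/\zeta)^l$. Pinsker's inequality gives $|u_l|^2\le2I$. Cut the simplex into convex cells by prescribing, for each $l$, which intervals $l[j-\frac12,j+\frac12)$, $j\in\mathbb Z$, contain $\sqrt n\Re u_l$ and $\sqrt n\Im u_l$. For a given cell, let $M$ be the largest distance from $0$ to one of its intervals.

On the cell, $nI\ge M^2/2$ and $\sqrt n\|d\|_\rho\le C(1+M)$, and $\sqrt n\,d$ varies by at most $C$ in norm. So $nW$ varies by at most $C(1+M)$. The cell therefore contributes at most $C(1+M)^ke^{CM-\theta M^2/4}$. The number of cells with $M\le m$ is at most $\prod_{l\le2m}(6m/l)^2\le e^{Cm}$, so the sum over cells is bounded.
\end{proof}

For $q\in\W^+_\rho$ put $\nabla_q=\sum_i\gamma_iq(y_i)\partial_{\gamma_i}$. The next identity is a loop equation in the spirit of \cite{GoH}, which \eqref{WH} lets us solve exactly.

\begin{lemma}\label{stein}
Let $G$ be tame and scalar, with $G(0)=0$. There are a tame scalar $m$ and a tame $\W^+$-valued $q$, linear in $G$ and independent of $\theta$, such that
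\[
n\theta\,\EE[G\Psi]=\EE[\nabla_q\Psi+m\Psi]
\]
for every $\Psi$ of class $C^1$ on the closed simplex. If $DG(0)=0$, then $q$ vanishes at $d=0$.
\end{lemma}

\begin{proof}
We have $G=\av{d\,\hat G}$ with the tame series $\hat G=\sum_{k\ge1}\zeta^k\int_0^1DG(td)[\zeta^{-k}]\,dt$. Put
\[
q=\sigma^{-1}\big[\sigma[\hat GY]_{>0}/Y\big]_{\ge0},\qquad\text{so that}\qquad[qA_\gamma]_{\ge0}=\sigma[\hat GY]_{>0}.
\]
Then $\sum\gamma_iq(y_i)=\av{qA_\gamma}=0$, so $\nabla_q$ is a complex vector field tangent to the simplex. We have $\nabla_qd=[qA_\gamma]_{<0}$, and hence $\nabla_qW=\av{d\,[qA_\gamma]_{<0}/A_\gamma}$. Also $\frac1n\sum q(y_i)=\av{qA}=-\av{qd}$. Adding these,
\[
\frac1n\sum_iq(y_i)+\nabla_qW=-\av{d\,[\hat GY]_{>0}/Y}=-\av{d\,\hat G}=-G .
\]
The divergence of $\nabla_q$ with respect to the Dirichlet law is $\theta\sum_iq(y_i)+m$, where
\[
m=\sum_i\gamma_i\Theta(y_i,y_i)-\sum_{i,j}\gamma_i\gamma_j\Theta(y_i,y_j),\qquad
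\Theta(t,t')=Dq(d)\Big[\frac{t'}{\zeta-t'}\Big](t).
\]
The function $m$ is tame, because $\sum\gamma_i\varphi(y_i)=\av{\varphi A_\gamma}$ for holomorphic $\varphi$. Now integrate by parts. There is no boundary term, since $\gamma_i^\theta$ vanishes on the face $\gamma_i=0$.
\end{proof}

\begin{proposition}\label{pos}
There is a number $\kappa=\kappa(y,v)$, with $|\ln\kappa|\le C$, with the following property. If $G$ is tame and scalar, and $\Phi$ is symmetric and holomorphic on $\D_r^{n-1}$ with $|\Phi|\le1$, then
\[
\EE[G\,\Phi(b(\gamma))]=\kappa\,G(0)\,\E_\gamma[\Phi(b(\gamma))]+O(1/n).
\]
Moreover $\kappa$ depends holomorphically on $(y,v)$, and $\kappa=J(\gamma^0)^{-1/2}$ for real data.
\end{proposition}

\begin{proof}
Put $\phi(\gamma)=\Phi(b(\gamma))$. For $q\in\W_\rho^+$ with $\|q\|_\rho\le c$ we can write
\[
\sum_i\frac{\gamma_ie^{q(y_i)}}{\zeta-y_i}+v=e^{q(\zeta)}\Big(\sum_i\frac{\gamma_i}{\zeta-y_i}+\tilde v\Big),
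\]
with $|\tilde v-v|\le Cc$ on $\D_{(r+\rho)/2}$. For small $c$ we still have $\Re\zeta\tilde v>-\frac12$ there, so the $n-1$ zeros stay in $\D_r$. Thus $q\mapsto\phi((\gamma_ie^{q(y_i)})_i)$ is holomorphic and bounded by $1$. By Cauchy's inequalities, $\nabla_q\phi$ and $\nabla_{q'}\nabla_q\phi$ are bounded for tame $q,q'$. Lemmas \ref{mom} and \ref{stein} now give
\begin{equation}\label{two}
\EE[G\phi]=G(0)\EE[\phi]+O(1/n),\qquad\EE[\nabla_q\phi]=O(1/n)\quad\text{if $q$ is tame and $q|_{d=0}=0$.}
\end{equation}
For the second estimate, write $d=\sum d_k\zeta^{-k}$ and $q=\sum d_kq_k$, where $q_k=\int_0^1Dq(td)[\zeta^{-k}]dt=O(\rho^{-k})$. Apply Lemma \ref{stein} with $G=d_k$ and $\Psi=\nabla_{q_k}\phi$, at a radius $\rho'<\rho$. The $k$-th term is then $O((\rho'/\rho)^k/n)$.

Now keep $\phi$ fixed, and let $W_t,\EE_t$ be defined with $tv$ in place of $v$, for $0\le t\le1$. Then $W_0=0$, and $\partial_tW_t$ is tame and vanishes to second order at $d=0$. Lemma \ref{stein} and \eqref{two}, whose proof applies equally to $\EE_t$, give
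\[
\partial_t\EE_t[\phi]=\EE_t[\nabla_{q_t}\phi+m_t\phi]=m_t(0)\,\EE_t[\phi]+O(1/n).
\]
This proves the estimate with $\kappa=\exp\int_0^1m_t(0)\,dt$. The formulas of Lemma \ref{stein} show that $\kappa$ is holomorphic in the data and independent of $\theta$.

To compute $\kappa$ for real data, let $\theta\to\infty$ with $n$ fixed. Since $W_t\le I/2$, the normalized measures $\EE_t$ concentrate at $\gamma^0$. The exact identity $\partial_t\EE_t[1]=\EE_t[m_t]$ then gives $\EE[J]\to\kappa J(\gamma^0)$.

On the other hand, we can apply Laplace's method to the left side of Lemma \ref{change}, in the variables $b$. Put $\Pi=\prod|y_i-b_j|$ and $p=nA/\zeta$. Then $\prod w_i=\Pi/V(y)^2$ and $dw=V(b)\,db/V(y)$. The exponent is $\theta$ times a sum of primitives of $p$, one for each $b_j$. So the $b_j$ become independent Gaussians centered at $b^0=b(\gamma^0)$, with
\begin{equation}\label{lap}
\text{variances }\frac1{\theta|p'(b_j^0)|},\qquad\text{and}\qquad
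\EE[J]\to\frac{V(y)V(b^0)}{\Pi\,\big(n\prod_j|p'(b_j^0)|\big)^{1/2}}=J(\gamma^0)^{1/2}.
\end{equation}
The last equality uses $\sigma(y_i)=1/(nw_i)$ and $p'(b^0_j)=n\sigma(b^0_j)(Y/\zeta)'(b^0_j)$.
\end{proof}

\subsection{The transfer operator}

From now on, $\|\Phi\|_r$ denotes the supremum of $|\Phi|$ on the polydisc of radius $r$. We first extend a symmetric function of many variables to a function of Laurent series.

\begin{lemma}\label{ext}
Let $r<\rho<r'$, let $m$ be large, and let $b\in\D_r^m$. Let $u$ be symmetric and holomorphic on $\D_{r'}^m$. There is a holomorphic $\hat u$ on the ball of radius $cm$ of $\W_\rho^-$, with $|\hat u|\le\|u\|_{r'}$, such that
\[
\hat u\Big(\ln\prod_j\frac{\zeta-b'_j}{\zeta-b_j}\Big)=u(b')
\]
whenever $b'\in\D_\rho^m$ and the argument lies in the ball.
\end{lemma}

\begin{proof}
Scale so that $r'=1$, and let $B=\prod_j(\zeta-b_j)/(1-\bar b_j\zeta)$. For some $c>0$ we have $|B|\le e^{-3cm}$ on $|\zeta|=\rho$. Let $\|\varphi\|_\rho<cm$. On the unit circle,
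\[
|[Be^\varphi]_{<0}|\le Ce^{-2cm}<|Be^\varphi| .
\]
So $[Be^\varphi]_{\ge0}$ has exactly $m$ zeros in $\D$, and their power sums are holomorphic in $\varphi$. Let $\hat u(\varphi)$ be the value of $u$ at these zeros. For the $\varphi$ in the statement, $Be^\varphi$ is already holomorphic on $\D$, with zeros $b'$.
\end{proof}

Let $U_n=U_{(\lambda_1,\dots,\lambda_n)}$, and regard $h_n=F_n^\theta/(F^1_n)^\theta$ as a function of $y=\chi^{-1}(x)$. Substituting $x'=\chi(b)$ in \eqref{branch} gives $h_n=\K_nh_{n-1}$, where
\begin{gather*}
\K_n\Phi(y)=\E_w\big[\Phi(b)\,e^{\theta u(b)+\theta\alpha(y)+Q_\theta}\big],\qquad
Q_\theta=\tfrac{1-\theta}2(\tau\otimes\tau)(\ell)-\tfrac{1+\theta}2\tau(\ln\chi'),\\
u(b)=U_{n-1}(b)-\lambda_n\sum_j\chi(b_j),\qquad
\alpha(y)=-U_n(y)+\sum_i\big(\lambda_n\chi(y_i)+\ln\chi'(y_i)\big).
\end{gather*}
The $b_j$ lie in the convex hull of the $y_i$, so this formula continues $h_n$ holomorphically to $\D^n$. On the diagonal, $h_n=1$ and $\K_n\Phi(t,\dots,t)=\Phi(t,\dots,t)$. Below, $v$ is given by \eqref{defv}.

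\begin{proposition}\label{step}
Let $r<r'<1$ and $M>0$. Let $\omega$ and $\Phi$ be symmetric and holomorphic on $\D_{r'}^{n-1}$ and $\D_r^{n-1}$ respectively, with $\|\omega\|_{r'}\le Mn$. For $n$ large, uniformly in $y\in\D_r^n$ and in $\lambda$ satisfying \eqref{G},
\[
\K_n(e^\omega\Phi)(y)=e^{\frac{1-\theta}2\eta_n(y)+\omega(T_ny)}\Big(\E_\gamma[\Phi(b(\gamma))]+O(\|\Phi\|_r/n)\Big).
\]
\end{proposition}

\begin{proof}
Let $b^0=T_ny$. By \eqref{WH} and \eqref{defv},
\[
U_{(\lambda_0,\dots,\lambda_{n-1})}(\zeta,b^0)-U_{(\lambda_0,\dots,\lambda_n)}(\zeta,y)=\ln\sigma(\zeta)-\ln\chi'(\zeta)+\text{const}.
\]
Apply the same argument to $f_{n-1}'-\lambda_0f_{n-1}$. We obtain $b'\in\D_r^{n-2}$ such that $\ln\big(\zeta\prod(\zeta-b'_j)/\prod(\zeta-b_j^0)\big)$ is bounded in every $\W_\rho$, and
\begin{equation}\label{grad}
\partial_tu(t,b')=nv(t)+O(1)\quad\text{on compact subsets of }\D .
\end{equation}

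By Lemma \ref{desc}(ii), $\|u-u(0)\|_{r'}\le Cn^2$. Apply Lemma \ref{ext} at $b^0$. On bounded sets, $D\hat\omega$ and $D^2\hat u$ are $O(1)$. The series $\varphi_\gamma=[\ln(A_\gamma/A)]_{<0}$ is tame, and therefore so are
\[
\omega(b(\gamma))-\omega(b^0)\qquad\text{and}\qquad u(b(\gamma))-u(b^0)-D\hat u(0)[\varphi_\gamma].
\]
Put $\hat{\mathcal V}(t)=D\hat u(0)[\ln(1-t/\zeta)]$, so that $D\hat u(0)[\varphi_\gamma]=\sum_j\hat{\mathcal V}(b_j)-\sum_j\hat{\mathcal V}(b^0_j)$. The bound on $D^2\hat u$ and \eqref{grad} give $\hat{\mathcal V}'=nv+O(1)$ on compact subsets of $\D_\rho$. By \eqref{tau}, the function $u(b(\gamma))+n\tau(\mathcal V)$, minus its value at $\gamma^0$, is tame.

Apply Lemma \ref{change} to the integral defining $\K_n(e^\omega\Phi)$. Both sides are holomorphic in $y$, so the identity extends from real data to $\D_r^n$. The same is true of $\kappa=J(\gamma^0)^{-1/2}$. Proposition \ref{pos} gives
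\[
\K_n(e^\omega\Phi)=e^{\theta\alpha_1+Q_\theta+\frac12\ln J+\omega(b^0)}\big(\E_\gamma[\Phi(b(\gamma))]+O(\|\Phi\|_r/n)\big).
\]
Here $Q_\theta$ and $J$ are taken at $\gamma^0$, and $\alpha_1(y)$ is holomorphic, real at real points, and independent of $\theta$.

For $\theta=1$ we have $h_n=1$, so $\K_n1=1$. Hence $\alpha_1+Q_1+\frac12\ln J=O(1/n)$. Eliminating $\alpha_1$ leaves the exponent $Q_\theta-\theta Q_1+\frac{1-\theta}2\ln J$, which equals $\frac{1-\theta}2\eta_n$ by \eqref{eta}.
\end{proof}

\section{Asymptotic behavior at full rank}\label{s4}

\subsection{The term of order $N$ and the zero-free sector}

Write $T_{m,N}=T_{m+1}\circ\dots\circ T_N$. The next lemma says that the low levels of the deterministic array are close to the diagonal.

\begin{lemma}\label{contr}
Let $r<r'<1$. There are $C,\varkappa>0$ with the following property. If $m$ is large and $\Phi$ is symmetric and holomorphic on $\D_{r'}^m$ and vanishes on the diagonal, then for $N\ge m$,
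\[
\|\Phi\circ T_{m,N}\|_r\le C(m/N)^\varkappa\|\Phi\|_{r'} .
\]
\end{lemma}

\begin{proof}
Let $y\in[-\epsilon,\epsilon]^n$ have mean $\bar y$, and put $\Sigma(y)=\sum(y_i-\bar y)^2$. The weights of $b=T_ny$ are $w_i=1/(n\sigma(y_i))=(1+O(\epsilon))/n$. With $m_k=\sum w_i(y_i-\bar y)^k$, expansion at infinity gives
\[
\sum_j(b_j-\bar y)^2=\Sigma(y)-2m_2+m_1^2 .
\]
We have $m_2\ge(1-C\epsilon)\Sigma(y)/n$ and $m_1^2\le C\epsilon^2\Sigma(y)/n$. So $\Sigma(T_ny)\le(1-\frac3{2n})\Sigma(y)$ if $\epsilon$ is small.

Thus, for $y\in[-\epsilon,\epsilon]^N$, the point $b=T_{m,N}y$ satisfies $\Sigma(b)\le Cm(m/N)^{1/2}$. The series $\ln\prod_j\frac{\zeta-b_j}{\zeta-\bar b}$ has norm at most $C\Sigma(b)$. Lemma \ref{ext} at $(\bar b,\dots,\bar b)$ and the Schwarz lemma give the claim on $[-\epsilon,\epsilon]^N$, with exponent $\frac12$.

Choose $r<r''<r'$. The two-constants theorem along $t\mapsto ty$ extends the bound to $(-r'',r'')^N$, with a smaller exponent. Along $t\mapsto\Re y+t\Im y$, with $t$ near $[-\ii,\ii]$, it extends the bound to $\D_r^N$. The domains of $t$ do not depend on $N$.
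\end{proof}

\begin{theorem}\label{main}
Let $\beta=2\theta>0$, $g\ge1$, and let $K\subset S$ be compact. For $N\ge N_0$, all $\lambda$ satisfying \eqref{G} and all $x\in K^N$, we have $F_N^\theta(x)\ne0$ and
\begin{equation}
\boxed{\;\ln F^\theta_N(x)=\theta\ln F^1_N(x)+\frac{1-\theta}2\,\cE_N(x)+O(1)\;}
\end{equation}
with $\cE_N(x)=O(N)$. The threshold $N_0$ and the implied constants depend only on $\beta,g,K$.
\end{theorem}

\begin{proof}
Choose $\delta$ and $r$ with $K\subset\chi(\D_r)$, and radii $r<r_0<r_1<r_2<r_3<1$. Put $\omega_n=\frac{1-\theta}2\cE_n$. By Proposition \ref{step} and \eqref{eta}, for $n>n_0$,
\[
e_n:=\ln\big(e^{-\omega_n}\K_ne^{\omega_{n-1}}\big)=O(1/n)\quad\text{on }\D_{r_3}^n ,
\]
and $e_n$ vanishes on the diagonal. By Lemma \ref{contr}, the function $\tilde\omega_n=\sum_{n_0<m\le n}e_m\circ T_{m,n}$ is bounded on $\D^n_{r_2}$, uniformly in $n$. Define
\[
H_n=h_ne^{-\omega_n-\tilde\omega_n},\qquad
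\mathcal L_n\Phi=e^{-\omega_n-\tilde\omega_n}\K_n(e^{\omega_{n-1}+\tilde\omega_{n-1}}\Phi).
\]
Then $H_n=\mathcal L_nH_{n-1}$, and $H_n=1$ on the diagonal. We show that $H_N\to1$ on $\D_r^N$, which proves the theorem.

\emph{A polynomial bound.} Since $\E_\gamma$ is a probability, Proposition \ref{step} gives
\[
\|\mathcal L_n\Phi\|_{r_1}\le(1+C/n)\|\Phi\|_{r_1}.
\]
The function $H_{n_0}$ depends continuously on the differences $\lambda_i-\lambda_{i+1}$, $i<n_0$, which range over a compact set. Hence $\|H_n\|_{r_1}\le Cn^C$.

\emph{A finer estimate on a smaller polydisc.} Let $\rho<\rho'\le r_1$, and let $\Psi$ be symmetric and holomorphic with $\|\Psi\|_{\rho'}\le C$. By Proposition \ref{step}, on $\D_\rho^n$ the function
\[
t\mapsto\ln\big(e^{-\omega_n-t\Psi\circ T_n}\K_ne^{\omega_{n-1}+t\Psi}\big)
\]
is holomorphic and $O(1/n)$ for $|t|\le n$. By the Schwarz lemma, its value at $t=1$ is $e_n+O(n^{-2})$. Take $\Psi=\tilde\omega_{n-1}+t'\Phi$ and differentiate at $t'=0$ by Cauchy's formula. This gives
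\begin{equation}\label{fine}
\|\mathcal L_n\Phi-\Phi\circ T_n\|_\rho\le Cn^{-2}\|\Phi\|_{\rho'} .
\end{equation}

\emph{End of the proof.} Summing \eqref{fine} shows that $\|H_n\|_{\rho'}=O(n^k)$ implies $\|H_n\|_\rho=O(1+n^{k-1/2})$. After finitely many such steps, $\|H_n\|_{r_0}\le C$. Summing \eqref{fine} once more, and applying Lemma \ref{contr} to $H_m-1$, we find on $\D_r^N$
\[
H_N=H_m\circ T_{m,N}+O(1/m)=1+O\big((m/N)^\varkappa+1/m\big).
\]
Take $m=\lfloor\sqrt N\rfloor$.
\end{proof}

\paragraph{Remark:} Under the same assumptions, the orthogonal, symplectic and unitary integrals satisfy $(F_N^{1/2})^2\,F_N^{2}=(F_N^1)^3e^{O(1)}$, where the inner superscripts are the values of $\theta$.

\subsection{Optimality of the sector}

\begin{theorem}\label{sharp}
Let $g>1$. There is a sequence of vectors $\lambda$ satisfying \eqref{G} with the following property. For every $\beta>0$, every neighborhood $\mathcal U$ of the segment $[0,\ii\pi/g]$ and all large $N$, the function $t\mapsto F_N^\theta(t,0,\dots,0)$ has a zero in $\mathcal U$.
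\end{theorem}

Translating all the $x_i$ by a constant multiplies $F_N^\theta$ by an exponential. So Theorem \ref{main} is false in every strip wider than $S$.

\begin{proof}
Let $l=g/4$, and let $\lambda_i/N$ be the quantiles of order $(i-\frac12)/N$ of
\[
\nu=g^{-1}\mathbf 1_{[-l,l]}\,dx+\tfrac14(\delta_{-l}+\delta_l).
\]
Then \eqref{G} holds. The Stieltjes transform of $\nu$ satisfies $\mathcal G_\nu(-\ii u)=\ii\psi(u)$ for $u>0$, where
\[
\psi(u)=\frac2g\arctan\frac lu+\frac u{2(l^2+u^2)},\qquad\psi'(u)=-\frac{u^2}{(l^2+u^2)^2}.
\]
So $\psi$ decreases from $\pi/g$ to $0$, and $\psi'(0)=0$. The $R$-transform $\mathcal R_\nu(t)=\mathcal G_\nu^{(-1)}(t)-1/t$ therefore continues along $[0,\ii\pi/g)$, and its derivative is unbounded at the endpoint.

We may take for $\mathcal U$ a rectangle with closure in $\{|\Im t|<\pi\}$. Started from $(t,0,\dots,0)$ with $t\in\mathcal U$, each level of the corners process has at most one nonzero entry, which stays in a compact set. Hence $|F_N^\theta|\le e^{CN}$ on $\mathcal U$. If $F_N^\theta$ had no zero there for infinitely many $N$, a subsequence of $N^{-1}\ln F_N^\theta(t,0,\dots,0)$ would converge to a holomorphic function on $\mathcal U$.

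For small real $t$, Theorem \ref{main} and Lemma \ref{ext}, applied to $\ln h_N=O(N)$, show that $\ln F_N^\theta=\theta\ln F_N^1+O(1)$ at $(t,0,\dots,0)$. By \cite{GuM}, $N^{-1}$ times the logarithm of the unitary HCIZ integral at this point tends to $\int_0^t\mathcal R_\nu$. By \eqref{det}, the limit is thus $\theta\int_0^t\mathcal R_\nu+\theta\ln(t/s(t))$. This function does not continue to $\ii\pi/g$, a contradiction.
\end{proof}

\subsection{Gaussian fluctuations}

For real $x$, the integrand of \eqref{branch} divided by $F^\theta_n(x)$ is a transition density. It defines a Markov chain $X^{(N)}=x,X^{(N-1)},\dots,X^{(1)}$. In the multiplicative case, $e^{X^{(n)}}$ is the spectrum of $\mathbf A_{(n)}$ under the law tilted by the integrand of \eqref{defJ}.

Fix $\varepsilon,R>0$. Let $\varphi_1,\dots,\varphi_N$ be holomorphic on $S$ and real on $\mathbb R$. They may depend on $N$. Assume that $\varphi_n=0$ for $n<\varepsilon N$, and that $\sum_n\sup_K|\varphi_n|$ is bounded in $N$ for each compact $K\subset S$. Put
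\[
L=\sum_{n}\sum_{i\le n}\varphi_n(X_i^{(n)}).
\]
Viewing $T_n$ in the variables $x$, let $\Psi_1=\varphi_1$ and $\Psi_n(x')=\sum_i\varphi_n(x'_i)+\Psi_{n-1}(T_nx')$. Thus $\Psi_N(x)$ is the value of $L$ on the array $\xi$. Finally, put
\[
\mathsf v_N=\sum_{n=2}^N\sum_{j=1}^{n-1}\frac{\big(\partial_j\Psi_{n-1}(\xi^{(n-1)})\big)^2}{|P_n'(\xi_j^{(n-1)})|},
\]
which does not depend on $\beta$.

\begin{theorem}\label{clt}
Let $\beta>0$, let $\lambda$ satisfy \eqref{G}, and let $x\in[-R,R]^N$ have distinct entries. Then $\mathsf v_N=O(1)$ and $\E L=\Psi_N(x)+O(1)$. Moreover, for each real $t$, as $N\to\infty$,
\begin{equation}
\boxed{\;\operatorname{Var}L=\frac2\beta\,\mathsf v_N+o(1),\qquad\E\,e^{\ii t(L-\E L)}=e^{-t^2\mathsf v_N/\beta}+o(1).\;}
\end{equation}
\end{theorem}

\begin{proof}
We have $L-\Psi_N(x)=\sum_{n>\varepsilon N}D_n$, where $D_n=\Psi_{n-1}(X^{(n-1)})-\Psi_{n-1}(T_nX^{(n)})$. We work in the variables $y$. Both $\Psi_n$ and $\ln h_n$ are $O(n)$ on each $\D_r^n$, the latter by Theorem \ref{main}. The transition operator is $\Phi\mapsto\K_n(h_{n-1}\Phi)/h_n$.

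By Proposition \ref{step}, $\ln\E[e^{tD_n}\mid X^{(n)}]$ extends holomorphically to $\D_r^n$ and is $O(1/n)$ for $|t|\le1$. So the conditional mean $M_n$ and the conditional variance $B_n$ of $D_n$ are symmetric holomorphic functions of size $O(1/n)$. In particular,
\begin{equation}\label{L2}
\E\Big(\sum_nD_n\Big)^2\le C .
\end{equation}
This argument uses only that the $\Psi_n$ are symmetric, holomorphic and $O(n)$. Apply it to the functions $m^2M_m\circ T_{m,n}$ and $m^2B_m\circ T_{m,n}$, $n\ge m$. It shows that $M_m(X^{(m)})$ and $B_m(X^{(m)})$ differ from their values at $\xi^{(m)}$ by $O(N^{-2})$ in $L^2$.

By the proof of Proposition \ref{step}, the conditional law of $X^{(n-1)}$ is the image under $b(\gamma)$ of $\EE[G\,\cdot\,]/\EE[G]$. Here $G$ is tame and positive, $G(0)=1$, and $\EE[G]\ge c$. In these variables $D_n$ is tame and vanishes at $\gamma^0$. Lemma \ref{mom} gives $\E D_n^4=O(n^{-2})$ and
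\[
B_n=\EE[D_n^2]/\EE[1]+O(n^{-3/2}).
\]
Lemma \ref{stein} applied to $D_n^2$ gives $n\theta\,\EE[D_n^2]=\EE[m]=m(0)\EE[1]+O(1/n)$, where $m(0)$ is independent of $\theta$. We compute $m(0)$ by letting $\theta\to\infty$ in the first equality and using \eqref{lap}. By \eqref{defv}, $\theta B_n(\xi^{(n)})$ is then the $n$-th term of $\mathsf v_N$, up to $O(n^{-3/2})$.

So $L-\E L$ is, up to $o(1)$ in $L^2$, a sum of martingale differences. Their conditional variances add up to $\mathsf v_N/\theta+o(1)$ in $L^2$, and their fourth moments add up to $O(1/N)$. The martingale central limit theorem and \eqref{L2} finish the proof.
\end{proof}

\paragraph{Remark:} Take $\varphi_n(x)=(c_n-c_{n+1})x$, where $c_{N+1}=0$ and $c$ has bounded variation and is constant for $n\le\varepsilon N+1$. In the multiplicative case, $L=\sum_nc_n\ln(\det\mathbf A_{(n)}/\det\mathbf A_{(n-1)})$ is a linear statistic of the Cholesky pivots. Comparing with $\beta=2$, its variance is $\frac2\beta\sum_{i,j}c_ic_j\,\partial_{\lambda_i}\partial_{\lambda_j}\ln F^1_N+o(1)$.

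\section{Asymptotics of symmetric polynomials}\label{s5}

If $z$ is a partition, then $\mathcal J^{(\beta)}_a(z)$ is the Jack polynomial of index $z$ and parameter $1/\theta$, divided by its value at $(1,\dots,1)$ \cite[\S6]{OO}. If $z_i-z_{i+1}\le k$ for all $i<N$, then \eqref{G} holds with $g=1+k/\theta$. Lemma \ref{desc} and Theorem \ref{main} give the following.

\begin{corollary}
Let $z$ be a partition with $z_i-z_{i+1}\le k$ for $i<N$, and let $\mathcal S$ be an open sector with vertex $0$ and opening $\pi\theta/(\theta+k)$. If $\theta=1$, the Schur polynomial of index $z$ has no zero in $\mathcal S^N$. For any $\theta>0$ and compact $K\subset\mathcal S$, the Jack polynomial has no zero in $K^N$ once $N\ge N_0(\theta,k,K)$.
\end{corollary}

The set $K$ may be an arc of the unit circle, so this covers oscillating spherical functions of compact type. The example of Theorem \ref{sharp} is not a partition, and we do not claim that the opening is optimal among partitions.

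Finally, the term of order $N$ has a limit which depends only on the limiting spectra. In particular, the limit does not depend on the order of the $\lambda_i$.

\begin{corollary}
Assume \eqref{G} and $x\in[-R,R]^N$. Suppose that the empirical measures of the $x_i$ and of the $\lambda_i/N$ converge weakly to probability measures $\mu$ and $\nu$. Then $\cE_N(tx)/N$ converges for all real $t$. The limit is real analytic in $t$ and depends only on $t,\mu,\nu$ and the choice of $s$.
\end{corollary}

\begin{proof}
The binomial formula \cite[(3.2)]{OO} states that
\[
\mathcal J_a^{(\beta)}(z)=\sum_\pi\frac{P^*_\pi(z)\,Q_\pi(a-1)}{(N\theta)_\pi}.
\]
Here $\pi$ runs over partitions, $Q_\pi$ is a Jack function, $(N\theta)_\pi$ is a polynomial in $N$, and $P_\pi^*$ is a polynomial in the sums $\sum_i[(z_i-\theta i)^j-(-\theta i)^j]$, $j\le|\pi|$. The Taylor coefficients at $a=1$ of both sides are polynomial in $z$, so they agree for all real $z$. The additive analogue is \cite[(4.2)]{OO}.

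Fix $\theta\ne1$. For $N\ge k$, it follows that the coefficient of $t^k$ in $N^{-1}(\ln F_N^\theta-\theta\ln F^1_N)(tx)$ is a polynomial in the first $k$ moments of the two empirical measures, with coefficients rational in $N$. By Theorem \ref{main} it stays bounded along every sequence as in the statement. The limiting moments of such sequences fill a set with nonempty interior. So no positive power of $N$ can occur, and the coefficient converges to a polynomial in the moments of $\mu$ and $\nu$. Theorem \ref{main} and Vitali's theorem finish the proof.
\end{proof}

\paragraph{Remark:} The limit is not identically zero. In the additive case, the coefficient of $t^2$ in $\ln F_N^\theta(tx)$ is $\theta^2\Sigma(x)\Sigma(\lambda)/\big(2(N-1)(N\theta+1)\big)$, with $\Sigma$ as in Lemma \ref{contr}. So the limit is $-t^2\operatorname{Var}(\mu)\operatorname{Var}(\nu)+O(t^3)$.

\section*{Conclusion}

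For bounded gaps and bounded arguments, the zeros of the exponential polynomials $f_n$ control the full-rank spherical integrals at every $\beta$. They give the correction of order $N$ in the whole sector of opening $\pi/g$, and the Gaussian fluctuations for real arguments.

We have not computed the term of order one, treated spectral parameters with growing gaps, or identified $\mathsf v_N$ with the variance of a Gaussian free field. For $\beta\ne2$, it would also be interesting to find a zero-free sector valid for all $N$ and without any bound on the moduli of the $a_i$.

\end{document}
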